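# ON THE NUMBER OF ADDITIONS IN DISCRETE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Our subject is the amount of arithmetic needed to decide whether the equation

$$(1)\qquad a_1x_1+a_2x_2+\dots+a_nx_n=a$$

has a solution satisfying

$$(2)\qquad x_j\in\{0,1,\dots,p-1\}\quad(1\le j\le n).$$

We adopt the following conventions:

A) The integers $n\ge2$ and $p\ge2$ are fixed in advance, and the algorithm may depend on them. The data $a_1,\dots,a_n,a$ are arbitrary real numbers.

B) The algorithm may add, subtract or compare two numbers which it already possesses. It has no multiplication, division or rounding, and no constant other than zero. Subtractions are counted as additions.

C) Only these operations are charged. The algorithm is a tree, which may be exponentially large, and choosing the next operation from the previous outcomes costs nothing.

This is problem $(P_p)$ of Morávek [1]. For $p=2$ it is usually called the knapsack problem. Morávek proved that asymptotically $\frac12n^2\log p$ comparisons are necessary, even if every integer linear form in the data can be evaluated for free. The first of his open problems is to bound the number of additions and subtractions. He also asked about mean values in place of the worst case.

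For $p=2$ the lower bound was found again by Dobkin and Lipton [2], and Ben-Or [3] extended its order of magnitude to algorithms with multiplication and division. Meyer auf der Heide [4] showed that polynomially many comparisons suffice. The best published bound we know is $O(n^2\log n)$ comparisons, due to Kane, Lovett and Moran [5]; for general systems of hyperplanes see [6].

These upper bounds do not charge for evaluating the forms that are tested. Evaluating the forms of [5] one by one takes $O(n^3\log n)$ additions. The method of Frank and Tardos [7] can also be carried out with polynomially many additions and comparisons (see [8]). We know of no earlier bound $O(n^{3-\delta})$, with $\delta>0$, on the number of additions. It was thus conceivable that charging for additions would raise Morávek's bound by a factor close to $n$.

We show that it raises the bound by at most a constant factor, and that in a wide range fewer additions than comparisons are needed. Under conventions A)–C) we prove the following.

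1) For all $n$ and $p$, problem $(P_p)$ can be solved with $O(n^2(1+\log p/\log n))$ additions and $O(n^2\log p)$ comparisons. The optimum total number of operations is therefore $\Theta(n^2\log p)$. For the knapsack problem it is $\Theta(n^2)$.

2) If $n^{\varepsilon}\le p\le2^{n^{\gamma}}$, where $\varepsilon,\gamma>0$ are fixed and $n\to\infty$, the optimum number of additions alone is $\Theta(n^2\log p/\log n)$.

3) If $p=2$ and the data are independent and uniform on $[-1,1]$, the optimum mean number of additions is $\Theta(n^2/\log n)$.

For $p=2$ we do not determine the worst-case number of additions alone. Its order lies between $n^2/\log n$ and $n^2$.

The main work is the upper bound. It uses several known ideas: rank-one rescaling controlled by a determinant, as in [9]; the successive removal of orders of magnitude, as in [7]; rounding with respect to a lattice basis [10]; and Fredman's weighted searching [11].

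The difficulty is to rescale by additions alone. Exact arithmetic lengthens the coefficients at every step. Ordinary rounding is not admissible either, because one datum may exceed another by an arbitrary factor. We round so that every error is a combination of forms on which the data are already known to be small. The coefficients then stay short, and the errors shrink together with the quantities still to be examined.

Section II contains this construction, for all integer linear forms with bounded coefficients at once. Section III gives the lower bounds and the applications, including integer linear programming. Section IV discusses what remains open. The lemmas are proved in the Appendix (V).

## II. GENERAL CONCEPTS

**1. Additive Algorithms.** Logarithms are to the base 2. Implied constants are absolute unless stated otherwise. The symbol $\|\cdot\|$ denotes the Euclidean norm and the corresponding operator norm. Inputs $\alpha\in R^d$ are columns, and linear forms are rows.

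**Definition.** An *additive algorithm* is a finite rooted tree $\mathbf T$. Along each branch a list of numbers, called *registers*, is built up, beginning with $0,\alpha_1,\dots,\alpha_d$. There are three kinds of nodes:

a) A node with one successor appends the sum or the difference of two specified registers.

b) A node with three successors compares two specified registers and branches according to $<$, $=$, $>$.

c) An end node carries an answer.

We write $A(\mathbf T)$ and $C(\mathbf T)$ for the largest numbers of additions and of comparisons on a branch.

At a given node every register is a fixed integer linear form in $\alpha$. Hence the inputs reaching the node form a convex set, closed under multiplication by positive numbers. Nodes reached by no input are disregarded.

**2. The Sign Problem.** For integers $d\ge2$ and $W\ge1$, let $H$ be the set of all integer rows $h=(h_1,\dots,h_d)$ with $|h_i|\le W$. A form $h\in H$ is *open* at a node if $\operatorname{sign}(h\alpha)$ is not the same for all inputs reaching that node. An algorithm solves the *sign problem* if no form is open at any end node.

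**Theorem 1.** *For all $d\ge2$ and $W\ge1$ there is an additive algorithm $\mathbf T$ solving the sign problem with*

$$A(\mathbf T)=O\Big(d^2\Big(1+\frac{\log W}{\log d}\Big)\Big),\qquad C(\mathbf T)=O(d^2\log 2W).$$

The proof occupies paragraphs 3–6.

**3. Auxiliary Procedures.** The first lemma collects standard devices from the theory of addition chains (cf. [12]).

**Lemma 1.** *Let $d\ge2$ and $q\ge1$ be integers, let $r_1,\dots,r_d,u$ be registers, and let $k_1,\dots,k_d$ be given integers with $|k_i|<d^q$. Each of the following tasks takes $O(dq)$ additions:*

a) *computing $k_1r_1+\dots+k_dr_d$;*

b) *computing $k_1u,\dots,k_du$;*

c) *finding all the integers $\lfloor r_i/u\rfloor$, provided that $|r_i|<d^qu$ for all $i$.*

*Tasks a) and b) need no comparisons. In c), comparisons occur only in $d(q+1)$ searches. Each search finds one digit, to the base $d$, of one of the numbers $d^q+\lfloor r_i/u\rfloor$. For any $j\in\{0,\dots,d-1\}$, two comparisons and no additions tell whether this digit is less than, equal to, or greater than $j$.*

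For the rest of Section II put $N=100dW$, and let $q$ be the least integer with $d^q>N^9$. Thus $q=O(1+\log W/\log d)$. For a nonempty set $G\subset H$ put

$$|v|_G=\max_{h\in G}|hv|\qquad(v\in R^d).$$

Suppose that a row $g$ belongs to $Z^d+\operatorname{span}G$. Write it as an integer row plus a combination of at most $d$ elements of $G$, and replace the coefficients of this combination by their integer parts. We call the resulting integer row $y$ a *rounding of $g$ along $G$*. Its entries differ from those of $g$ by at most $dW$, and

$$(3)\qquad |(y-g)v|\le d\,|v|_G\quad\text{for all }v.$$

The next lemma does the same for a matrix of rank one.

**Lemma 2.** *Let $g\in Z^d+\operatorname{span}G$, and let $k\in Z^d$ be a column. Let $s$ be an integer such that $1\le s\le N$, all $|k_i|<N^s$, and $\|N^{s-1}g\|\le2N^8$. Then there is an integer matrix $Y$ such that*

$$(4)\qquad \|(Y-kg)v\|\le N^4|v|_G\quad\text{for all }v,$$

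*and $Y\alpha$ can be computed from $\alpha$ by $O(sdq)$ additions and no comparisons.*

**4. Description of the Algorithm.** The algorithm works in stages. With the node at which a stage begins we associate a set $G\subset H$ containing all open forms, and an integer $d\times d$ matrix $F$ whose row space is $V=\operatorname{span}G$. The coordinates of $r=F\alpha$ are held in registers. The objects $G$ and $F$, and all choices made below, depend only on the node.

Let $t$ be the number of times that $F$ has been changed. We shall maintain the relations

$$(5)\qquad t\le9d,\qquad \|F\|\le(1+N^{-2})^tN^8,\qquad |v|_G\le\eta_t\|Fv\|\ \text{ for all }v,$$

where $\eta_t=\frac12N^{-7}+3tN^{-9}$. They imply $\|F\|\le2N^8$ and $\eta_t+N^{-9}\le N^{-7}$.

At the start, $G=H$ and $F=N^8I$, so that (5) holds with $t=0$. The binary method computes $r$ with $O(d\log N)$ additions.

If no form is open, the algorithm stops. Otherwise it performs one of three stages.

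i) *Restriction.* This stage is used if the open forms do not span $V$. Choose a subspace $V'\subset V$ of codimension one which contains the open forms and is spanned by elements of $G$. Replace $G$ by $G\cap V'$.

Extend a basis of the lattice $V'\cap Z^d$ by a row $e$ to a basis of $V\cap Z^d$, and extend this to a basis of $Z^d$. The dual basis contains an integer column $z$ with $V'z=0$ and $ez=1$. Put

$$k=Fz,\qquad g=\frac{k^TF}{\|k\|^2},\qquad P=I-\frac{kk^T}{\|k\|^2}.$$

Here $k\ne0$, because $e$ lies in the row space of $F$. Let $s$ be the least integer such that all $|k_i|<N^s$. Take $Y$ from Lemma 2, applied with the new $G$. Replace $F$ by $F'=F-Y$ and $r$ by $r-Y\alpha$.

If the open forms do span $V$, first replace $G$ by the set of open forms, and then use ii) or iii).

ii) *Contraction.* This stage is used if there is a column $z\in R^d$ with

$$(6)\qquad \|Fz\|=1,\qquad |z|_G\le N^{-10}.$$

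Put $w=Fz$, let $k$ be an integer column nearest to $N^4w$, and put

$$g=N^{-4}(1-N^{-1})w^TF,\qquad P=I-(1-N^{-1})ww^T,\qquad s=5.$$

Again take $Y$ from Lemma 2, and replace $F$ by $F'=F-Y$ and $r$ by $r-Y\alpha$.

iii) *Measurement.* This stage is used if (6) has no solution. Find $\rho=\max_i|r_i|$ by $O(d)$ operations. If $\rho=0$, then $|\alpha|_G=0$ by (5), and no form remains open.

Otherwise $\rho=f\alpha$, where $f$ is a known row of $F$ or its negative. Let $y$ be a rounding of $N^{-4}f$ along $G$, and compute $u=y\alpha$ by Lemma 1a). By (3) and (5),

$$|u-N^{-4}\rho|\le d^{3/2}N^{-7}\rho,$$

so that

$$(7)\qquad \tfrac12N^{-4}\rho\le u\le2N^{-4}\rho.$$

Find all the integers $\lfloor r_i/u\rfloor$ by Lemma 1c). The order of comparisons within a search is specified in paragraph 6. The matrix $F$ is not changed.

Remark. The matrix $P$ serves only in the analysis. We would like to replace $F$ by $PF$, and $F'$ is an integer substitute for it.

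**5. Correctness and Number of Additions.** Assume that (5) has held so far, and consider a restriction or a contraction. In a)–d) below, $G$ denotes the set with which Lemma 2 is applied.

a) *Lemma 2 is applicable.* In a contraction, $g\in V$, $|k_i|\le N^4$ and $\|N^4g\|\le\|F\|$.

In a restriction, $g\in V$ and $gz=1$, so that $g-e\in V'=\operatorname{span}G$. Moreover, $N^{s-1}\le\|k\|$ and $\|g\|\le\|F\|/\|k\|$. It remains to bound $s$.

Choose a basis of $V'$ from $G$. The $i$-th row of $F$ is congruent to $k_ie$ modulo $V'$. Hence the parallelepiped spanned by this row and the basis has $|k_i|$ times the volume of the one spanned by $e$ and the basis. The latter volume is at least 1, since its square is a positive integer. Elements of $H$ have norm at most $N$, so Hadamard's inequality gives $|k_i|\le2N^8N^{d-1}$. Thus $s\le d+8\le N$.

b) *For all $v$ we have*

$$(8)\qquad |v|_G\le(\eta_t+N^{-9})\|PFv\|\le N^{-7}\|PFv\|.$$

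Write $v=v'+\mu z$, where $Fv'$ is orthogonal to $Fz$. In a restriction, $|v|_G=|v'|_G$ and $PFv=Fv'$, so (8) follows from (5).

In a contraction, $PFv=Fv'+\mu N^{-1}w$ is an orthogonal sum. Therefore $\|Fv'\|\le\|PFv\|$ and $|\mu|\le N\|PFv\|$. By (5) and (6),

$$|v|_G\le\eta_t\|Fv'\|+|\mu|N^{-10},$$

and (8) follows.

c) *For all $v$ we have*

$$(9)\qquad \|F'v-PFv\|\le N^{-2}\|PFv\|.$$

By (4) and (8), $\|(Y-kg)v\|\le N^{-3}\|PFv\|$. In a restriction this suffices, since $PF=F-kg$. In a contraction $PF=F-N^4wg$, and there is the further error

$$\|(k-N^4w)gv\|\le\sqrt d\,N^{-4}\|Fv\|\le\sqrt d\,N^{-3}\|PFv\|.$$

Since $1+\sqrt d\le N$, we obtain (9).

By (9), the matrices $F'$ and $PF$ have the same kernel, and hence the same row space. In a contraction this space is $V$. In a restriction it has codimension one in $V$ and annihilates $z$, so it is $V'$. Furthermore, $\|F'\|\le(1+N^{-2})\|F\|$, and

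$$|v|_G\le\frac{\eta_t+N^{-9}}{1-N^{-2}}\,\|F'v\|\le\eta_{t+1}\|F'v\|.$$

To restore (5), it remains to show that $t+1\le9d$.

d) *The number of changes of $F$.* Let $D(F)$ be the determinant of the lattice $FZ^d$, that is, the volume of a fundamental parallelepiped within its linear span. This lattice consists of integer vectors, so $D(F)\ge1$. Initially $D(F)=N^{8d}$.

In a contraction, $w$ lies in the span of the lattice, and $P$ divides the determinant by $N$.

In a restriction, $k=Fz$ is a primitive vector of the lattice. Indeed, suppose that $k=jFz'$ with $j\in Z$ and $z'\in Z^d$. Then $V(z-jz')=0$, whence $1=ez=j\,ez'$ and $j=\pm1$. Thus the projection $P$ maps the lattice onto a lattice with determinant $D(F)/\|k\|$.

In both cases $PFv\mapsto F'v$ is a linear bijection between the column spaces, of norm at most $1+N^{-2}$ by (9). It multiplies the determinant by at most $(1+N^{-2})^d$.

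Let $t_0$ of the first $t+1\le N$ changes be contractions. Taking the product below over the restrictions among these changes, we obtain

$$(10)\qquad N^{t_0}\prod\|k\|\le N^{8d}(1+N^{-2})^{dN}\le2N^{8d}.$$

Hence $t_0\le8d$. Each restriction lowers the rank of $F$, so there are at most $d$ of them. Therefore $t+1\le9d$, and (5) holds throughout.

e) *A measurement is never followed directly by another.* Consider a node at which a measurement with $\rho>0$ ends, and suppose that the open forms still span $V$. Let $z$ be an input reaching this node, scaled so that $yz=1$.

For each open $h$ there is another such input $z'$, also with $yz'=1$, at which $h$ has a different sign. Corresponding coordinates of $Fz$ and $Fz'$ have the same integer parts. Hence

$$|hz|\le|h(z-z')|\le N^{-7}\sqrt d.$$

By (7), $\|Fz\|\ge N^4/2$. Thus $z/\|Fz\|$ satisfies (6) for the new set of open forms, and the next stage is a contraction.

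f) *The count.* By d) and e), the algorithm stops after at most $9d$ changes of $F$ and $9d+1$ measurements. When it stops, no form is open.

A contraction or a measurement takes $O(dq)$ additions, and a restriction takes $O(sdq)$. Since $N^{s-1}\le\|k\|$, inequality (10) shows that the sum of $s$ over all restrictions is at most $9d$. Together with the initial $O(d\log N)$ additions this gives $A(\mathbf T)=O(d^2q)$, as required.

**6. Number of Comparisons.** Outside the searches there are $O(d^2)$ comparisons. A branch contains $O(d^2q)$ searches. Plain bisection would give $O(d^2\log(dW))$ comparisons, which is too many for small $W$. We therefore use weighted searches, as in [11].

Define the *type* of an input to be the list of the signs it gives to all the forms

$$(11)\qquad N^{12}h-jh'\qquad(h,h'\in H,\ j\in Z,\ |j|\le N^{12}).$$

**Lemma 3.** a) *The number of types is $2^{O(d^2\log2W)}$.*

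b) *Among the inputs of one type which reach the beginning of a given search, each of the numbers $\lfloor r_i/u\rfloor$ takes at most two values.*

Suppose that $\tau$ types occur among the inputs reaching the beginning of a search. Let $\omega_j$ be the number of types occurring among those of these inputs whose digit is $j$. By Lemma 3b), $\sum_j\omega_j\le2\tau$.

In each trial we test a weighted median of the remaining candidate digits. The trial either finds the digit or reduces the remaining weight by at least one half. Hence digit $j$ is found after at most $1+\log(2\tau/\omega_j)$ trials.

If $\tau'$ types occur at the node where the search ends, then $1\le\tau'\le\omega_j$. So the search has used at most

$$4+2\log(\tau/\tau')$$

comparisons. The number of types never increases along a branch. The logarithms therefore add up to at most the logarithm of the total number of types. Since $q=O(\log2W)$, we get

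$$C(\mathbf T)=O(d^2q)+O(d^2\log2W)=O(d^2\log2W).$$

This proves Theorem 1.

## III. BOUNDS FOR SPECIAL PROBLEMS

**1. Problem $(P_p)$ in the Worst Case.** However many comparisons are made, a new register can reveal no more than its position among the older ones. This gives the following lemma.

**Lemma 4.** *In an additive algorithm with inputs from $R^d$, at most $(2A+2d+1)^{A+d}$ end nodes can be reached with at most $A$ additions.*

**Theorem 2.** *Put $L=\binom n2\log p$. Every additive algorithm $\mathbf T$ for $(P_p)$ satisfies*

$$C(\mathbf T)\ge\frac{L}{\log3},\qquad A(\mathbf T)\ge\frac{L}{\log(2L+1)}-n-1.$$

Proof. We repeat the counting construction of [1], because we need it uniformly in $p$. Put $a=1$, and choose $a_1,a_2,\dots,a_n$ successively, keeping $1,a_1,\dots,a_j$ linearly independent over the rationals.

When $a_j$ is to be chosen, the $p^{j-1}$ numbers $1-\sum_{i<j}a_ix_i$ are distinct. They cut the real line into more than $p^{j-1}$ open intervals, and we continue with one value of $a_j$ from each interval. This yields at least $2^L$ inputs, none of which makes (1), (2) solvable.

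Suppose that two of these inputs first differ in $a_j$. They give opposite signs to $\sum_ia_ix_i-a$ for some $x$ with $x_j=1$ and $x_{j+1}=\dots=x_n=0$. So the segment joining them contains a solvable input. By convexity, the two inputs reach different end nodes.

It follows that $3^{C(\mathbf T)}\ge2^L$. For $B=A(\mathbf T)+n+1$, Lemma 4 gives $B\log(2B+1)\ge L$. If $B\le L$, this yields $B\ge L/\log(2L+1)$. If $B>L$, the same inequality holds because $L\ge1$. The theorem is proved.

**Theorem 3.** a) *For all $n,p\ge2$, problem $(P_p)$ has an additive algorithm with $O(n^2(1+\log p/\log n))$ additions and $O(n^2\log p)$ comparisons. The optimum worst-case total number of operations is $\Theta(n^2\log p)$.*

b) *Fix $\varepsilon,\gamma>0$. For sufficiently large $n$ and $n^\varepsilon\le p\le2^{n^\gamma}$, the minimum of $A(\mathbf T)$ over all additive algorithms for $(P_p)$ is*

$$\Theta\Big(\frac{n^2\log p}{\log n}\Big),$$

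*with constants depending on $\varepsilon$ and $\gamma$. The algorithm of part a) attains this order.*

Proof. Apply Theorem 1 to $\alpha=(a_1,\dots,a_n,a)^T$, with $d=n+1$ and $W=p-1$. The signs of the forms $(x_1,\dots,x_n,-1)$ determine the answer. The lower bound in a) is the first inequality of Theorem 2.

In b), we have $1\le\varepsilon^{-1}\log p/\log n$, which gives the upper bound. We also have $\log(2L+1)\le(2+\gamma)\log n$, which gives the lower bound by Theorem 2.

**2. Integer Linear Programming.** Consider the problem of maximizing $c_1x_1+\dots+c_nx_n$ subject to (2) and

$$(12)\qquad a_{i1}x_1+\dots+a_{in}x_n\le b_i\quad(1\le i\le m),$$

where $m\ge1$ and all $a_{ij},b_i,c_j$ are real data. An end node must name an optimum solution or report that there is no feasible one.

**Theorem 4.** *This problem has an additive algorithm with $O(mn^2(1+\log p/\log n))$ additions and $O(mn^2\log p)$ comparisons. Both lower bounds of Theorem 2 hold for it. Hence, for fixed $m$, it has the orders of complexity stated in Theorem 3, in the same ranges of $n$ and $p$.*

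Proof. Apply Theorem 1 with $W=p-1$ to each constraint separately, and then to $(c_1,\dots,c_n)$. The signs obtained determine the feasible set and the order of the objective values on it.

For the lower bounds, substitute $c_j=a_{ij}=a_j$ and $b_i=a$. This gives an additive algorithm with $n+1$ data. Suppose that two of the inputs constructed in Theorem 2 reach the same end node. The segment joining them contains an input for which the optimum exists and equals $a$. The node must therefore name some $x$.

This $x$ is feasible at both ends of the segment and satisfies (1) at neither. So $\sum a_jx_j<a$ on the whole segment, which is a contradiction. There are thus at least $2^L$ end nodes, and we conclude as before.

Remark. Theorem 1 also covers the general problem of [1], in which a finite set $\mathbf X$ is given and the objective and the $m$ constraints are, for each $x\in\mathbf X$, integer linear forms in $d$ parameters. If the coefficients are at most $W$ in absolute value, we apply the theorem with $2W$. Then $O(d^2\log2W)$ operations suffice, independently of $m$ and of the size of $\mathbf X$. In particular, a minimum-weight member of any fixed nonempty family of subsets of a $d$-element set can be found with $O(d^2)$ additions and comparisons.

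**3. The Mean Number of Additions.** In this paragraph $p=2$, and $a_1,\dots,a_n,a$ are independent and uniform on $[-1,1]$. Algorithms must still be correct for all real inputs. We use the following consequence of a theorem of Lueker [13].

**Theorem (Lueker).** *There is a constant $c>0$ with the following property. If $a_1,\dots,a_\nu$ are independent and uniform on $[-1,1]$, then, with probability tending to 1 as $\nu\to\infty$, every point of $[-\frac12,\frac12]$ is within $2^{-c\nu}$ of a subset sum of $a_1,\dots,a_\nu$.*

**Theorem 5.** *For this distribution and $n\to\infty$, the least mean number of additions of an additive algorithm for $(P_2)$ is $\Theta(n^2/\log n)$.*

Proof. *Upper bound.* Put $d=n+1$, $\alpha=(a_1,\dots,a_n,a)^T$ and $Q=2^{3n}$. Note that for every nonzero integer form $h$, the probability of $|h\alpha|\le\theta$ is at most $\theta$.

Apply Theorem 1 to the pair $(a_1,a_2)$ with $W=2Q$. In $O(n)$ operations this identifies a nonzero integer pair with $|h_1|,|h_2|\le Q$ which minimizes $u=|h_1a_1+h_2a_2|$. Compute $u$ and $Q^3u$ by $O(n)$ further operations. For inputs in the cube, the pigeonhole principle gives $u\le2/Q$. The probability of $u\le Q^{-3}$ is at most $(2Q+1)^2Q^{-3}\le9/Q$.

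Test whether all $|\alpha_i|<Q^3u$. If so, find the integers $k_i=\lfloor\alpha_i/u\rfloor$ by Lemma 1c), with $q=\lceil9n/\log d\rceil$. This takes $O(n^2/\log n)$ additions.

For each of the $2^n$ forms $h=(x_1,\dots,x_n,-1)$ we have $|h\alpha/u-hk|<d$. If $|hk|\ge d$ for all of them, we may therefore answer that there is no solution. Otherwise one of them satisfies $|h\alpha|<2du\le4d/Q$, an event of probability at most $2^n\cdot4d/Q$.

Whenever this procedure gives no answer, run the algorithm of Theorem 3a). This happens with probability $O(n4^{-n})$ and adds $o(1)$ to the mean.

*Lower bound.* Put $\nu=\lfloor n/2\rfloor$ and $\delta=2^{-c\nu}$. Let $E$ be the event that the conclusion of Lueker's theorem holds for $a_1,\dots,a_\nu$, that (1), (2) has no solution, and that at least $n/10$ indices $j>\nu$ satisfy $|a-a_j|\le\frac14$.

A solution exists with probability zero. For each fixed $a$ with $|a|\le\frac34$, the inequalities $|a-a_j|\le\frac14$ hold independently with probability $\frac14$. Hence $E$ has probability at least $\frac34-o(1)$.

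Fix $a_1,\dots,a_\nu$ and $a$, and consider an end node reached by some input in $E$ with these values. The node reports that there is no solution. By convexity, every form $\sum a_ix_i-a$ has constant sign on its inputs. In particular, for each $j>\nu$ the number $a-a_j$ stays in one gap between the subset sums of $a_1,\dots,a_\nu$.

For large $n$, this gap has length at most $2\delta$ for at least $n/10$ indices $j$. So the conditional probability of reaching the node is at most $\delta^{n/10}$.

By Lemma 4, if $c'>0$ is a small enough constant and $n$ is large, at most $\delta^{-n/20}$ end nodes can be reached with at most $c'n^2/\log n$ additions. The probability that $E$ occurs and one of these nodes is reached is then at most $\delta^{n/20}=o(1)$. Thus more than $c'n^2/\log n$ additions are made with probability at least $\frac34-o(1)$. The theorem is proved.

## IV. CONCLUDING REMARKS

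The second open problem of [1] concerns multiplication and division. The proof of Theorem 2 shows that the unsolvable inputs of $(P_p)$ form at least $2^L$ connected components. Ben-Or's theorem [3] then gives $\Omega(n^2\log p)$ operations, for large $n$, even when multiplication, division and real constants are admitted. By Theorem 3a), admitting them saves at most a constant factor in the total count.

The saving of a factor $\log n$ in Theorems 3b) and 5 comes from comparing two registers without forming their difference. If only comparisons with zero are allowed, the optimum worst-case number of additions is $\Theta(n^2\log p)$ for large $n$ and all $p$. The upper bound follows by spending one subtraction on each comparison. The lower bound follows because the signs of the registers then determine the branch, so that $3^{A(\mathbf T)+n+1}\ge2^L$.

The following questions remain open:

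1) Do $o(n^2)$ additions suffice for $(P_2)$ in the worst case? Our algorithm may use a number of stages of order $n$, each with a number of additions of order $n$.

2) What is the order of the number of additions when $\log p$ grows faster than every power of $n$? There the bounds of Theorems 2 and 3a) separate.

3) How many operations on the data are needed if the next operation must be found in polynomial time? Our construction uses the set of open forms, for which we have no efficient test, and it implies nothing about the running time of a uniform algorithm.

## V. APPENDIX

**1. Proof of Lemma 1.** a) After changing the signs of some $r_i$ we may assume that all $k_i\ge0$. First let all $k_i<d$, and let $S_j$ be the sum of those $r_i$ for which $k_i\ge j$. The numbers $S_{d-1},\dots,S_1$ are obtained successively with at most $d$ additions altogether. Their sum is $\sum k_ir_i$.

In general, write the $k_i$ to the base $d$, treat each of the $q$ digit positions in this way, and combine the results by Horner's rule. Each multiplication by $d$ takes fewer than $d$ additions.

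b) Compute the table of all numbers $jd^lu$, where $0\le j\le d$ and $0\le l\le q$. This takes at most $d(q+1)$ additions. Up to sign, each $k_iu$ is a sum of $q$ entries.

c) Compute the same table. For each $i$ begin with $R=r_i+d^qu$, so that $0<R<d^{q+1}u$. For $l=q,q-1,\dots,0$, find the digit $j$ such that

$$jd^lu\le R<(j+1)d^lu,$$

and subtract $jd^lu$ from $R$. The digits found are those of $d^q+\lfloor r_i/u\rfloor$. A candidate digit is tested by comparing $R$ with two entries of the table.

**2. Proof of Lemma 2.** Write $k=\sum_{l=0}^{s-1}N^lk^{(l)}$, where the columns $k^{(l)}$ have integer entries of absolute value less than $N$. Every row $N^lg$ belongs to $Z^d+\operatorname{span}G$. Let $y_l$ be a rounding of it along $G$, and put

$$Y=\sum_{l=0}^{s-1}k^{(l)}y_l.$$

By (3),

$$\|(Y-kg)v\|\le\sum_l\|k^{(l)}\|\,|(y_l-N^lg)v|\le sNd^{3/2}|v|_G\le N^4|v|_G.$$

The entries of $y_l$ are at most $2N^8+dW<d^q$ in absolute value. For each $l$ we compute $y_l\alpha$ by Lemma 1a), and then $k^{(l)}(y_l\alpha)$ by Lemma 1b). Adding the resulting columns gives $Y\alpha$ in $O(sdq)$ additions.

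**3. Proof of Lemma 3.** a) Let $\varphi(M,d)$ be the largest number of sign lists of $M$ linear forms on $R^d$. A new form can split the set of inputs with a given sign list only if that set meets its kernel, and it splits it into at most three parts. Hence

$$\varphi(M,d)\le\varphi(M-1,d)+2\varphi(M-1,d-1),$$

which gives $\varphi(M,d)\le(2M+1)^d$. The number of forms (11) is at most $(2N^{12}+1)(2W+1)^{2d}$. Its logarithm is $O(d\log2W)$, and a) follows.

b) Let $G,F,f,y$ belong to the measurement containing the search. The set $G$ consists of the forms open at the beginning of this measurement, so $G=-G$. Since (6) has no solution,

$$(13)\qquad \|Fv\|\le N^{10}|v|_G\quad\text{for all }v.$$

Let $\alpha$ and $\alpha'$ be inputs of the same type which reach the search. Both $F\alpha$ and $F\alpha'$ are nonzero. By (13) we may therefore scale the inputs so that $|\alpha|_G=|\alpha'|_G=1$. This changes neither their types nor the quotients $r_i/u$.

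The type determines the order of the values of all forms in $H$. Hence one form $h_0\in G$ satisfies $h_0\alpha=h_0\alpha'=1$. Taking $h'=h_0$ in (11), we see that for $h\in G$ the numbers $h\alpha,h\alpha'\in[-1,1]$ have the same position relative to every point $jN^{-12}$. Therefore $|\alpha-\alpha'|_G\le N^{-12}$.

Put $r=F\alpha$, $r'=F\alpha'$, $u=y\alpha$ and $u'=y\alpha'$. From (13) and (3),

$$\|r-r'\|\le N^{-2},\qquad |u-u'|\le N^{-4}\|r-r'\|+dN^{-12}\le2N^{-6}.$$

By (5), $\|r\|\ge N^7$, so (7) gives $u\ge1$. Also $|r'_i|/u'\le2N^4$ by (7). Consequently

$$\Big|\frac{r_i}{u}-\frac{r'_i}{u'}\Big|\le\frac{|r_i-r'_i|}{u}+\frac{|r'_i|}{u'}\cdot\frac{|u-u'|}{u}\le5N^{-2}<1.$$

Any two of the possible integer parts thus differ by at most 1, so there are at most two of them.

**4. Proof of Lemma 4.** List the registers after the initial zero in the order of their creation, beginning with $\alpha_1,\dots,\alpha_d$. The $l$-th of them has $l$ predecessors, counting the zero. Their values divide the real line into at most $2l+1$ points and open intervals. Number these from left to right, and record which of them contains the $l$-th register. For a computation with at most $A$ additions, pad the record with ones to length $A+d$.

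Two inputs with the same record follow the same branch. Indeed, at any comparison which both reach, the registers created so far are ordered in the same way, including equalities, so the outcomes agree. The number of records is at most $(2A+2d+1)^{A+d}$.

## Summary

We study tree algorithms which decide, by additions, subtractions and comparisons, whether a linear equation with real coefficients has a solution in $\{0,\dots,p-1\}^n$. Only operations on the data are charged. The optimum total number of operations is $\Theta(n^2\log p)$, so Morávek's lower bound has the right order even when additions are counted.

For $n^\varepsilon\le p\le2^{n^\gamma}$, with $\varepsilon,\gamma>0$ fixed and $n$ large, the optimum number of additions and subtractions alone is $\Theta(n^2\log p/\log n)$. For $p=2$ it is $\Theta(n^2/\log n)$ in the mean over independent data uniform on $[-1,1]$, and its worst-case order lies between $n^2/\log n$ and $n^2$.
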